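# Sharp Sample Complexity of ERM for Definable Strategic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic classification, people may alter their features to obtain a positive decision. Filmus, Moran, Nesterova, Rosenfeld and Shlimovich proved that if the classifiers and the feasible moves are definable in $\mathbb R_{\exp}$, then empirical risk minimization (ERM) learns from $O((k\log(1/\varepsilon)+\log(1/\delta)+K)/\varepsilon)$ examples. Here $k$ is the number of parameters and $K$ depends on the class. We replace this upper bound by a formula that is sharp for each individual class, including its leading constant. Let $d$ be the strategic VC dimension, and let $G$ be the largest number of labelings of $d/\varepsilon$ points within Hamming distance $d$ of one hypothesis. The ERM sample complexity equals $\ln(G/\delta)/\varepsilon$ up to universal constant factors, and up to a factor $1+o(1)$ whenever $\varepsilon\to0$ and $\ln(G/\delta)/d\to\infty$. This holds for every nontrivial class of finite VC dimension. For definable classes, the true coefficient of $\ln(1/\varepsilon)/\varepsilon$ is at most $k$. It can be smaller by an arbitrarily large factor, and it need not be an integer. We also give a semialgebraic problem in which no learner that publishes a classifier achieves a coefficient below $k$.

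## 1 Introduction

A decision rule changes the behavior of the people it judges [15]. Suppose that a lender announces how applications will be scored. An applicant who falls just short may move money between accounts or close a credit line, and so pass the test without becoming more likely to repay. The lender should therefore evaluate a rule $h$ by the set of applicants who can *reach* acceptance. If an applicant at $x$ can move to any point of a neighborhood $N_x$, this set defines a new hypothesis $h^{\mathcal N}$, and a class $\mathcal H$ becomes a strategic class $\mathcal H^{\mathcal N}$.

Filmus, Moran, Nesterova, Rosenfeld and Shlimovich [11] showed that this transformation can destroy learnability, and that definability prevents it from doing so. If $\mathcal H$ has $k$ real parameters, and both $\mathcal H$ and $\mathcal N$ are definable in $\mathbb R_{\exp}$, their Main Theorem 2 gives

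$$
m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)=O\!\left(\frac{k\log(1/\varepsilon)+\log(1/\delta)+K_{\mathcal H,\mathcal N}}{\varepsilon}\right). \tag{1}
$$

The classical bound [5] has the VC dimension in place of $k$, so (1) can be a large improvement. Both are only upper bounds, however. They leave open the question: *how many examples does ERM actually need for a given strategic class?*

**Counting parameters is not enough.** Among semialgebraic strategic classes with $k$ parameters and growth function of order $m^k$, some require about $k\ln(1/\varepsilon)/\varepsilon$ examples and others only about $\ln(1/\varepsilon)/\varepsilon$. Neither the number of parameters nor the exponent of the growth function determines the answer.

**Counting nearby labelings gives the answer.** Let $d$ be the VC dimension of the strategic class. We count only the labelings that differ from a fixed hypothesis in at most $d$ places, on a set of at most $d/\varepsilon$ points. The logarithm of this count is the exact replacement for $k\log(1/\varepsilon)+K_{\mathcal H,\mathcal N}$. The main work is the lower bound: an arbitrary large family of nearby labelings has to be turned into a hard distribution, with almost no loss in the logarithm of its size.

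### 1.1 Overview of Main Results

- **A sharp form of the definability theorem.** For every definable strategic class we determine $\varepsilon\, m^{\mathrm{real}}_{\mathrm{ERM}}$ up to an additive error of order $\log\log(1/(\varepsilon\delta))$. The coefficient $O(k)$ in (1) is replaced by an exact coefficient $\kappa\le k$.

- **Quantitative bounds for every class.** The asymptotic statement follows from two-sided bounds with explicit constants, valid for all VC classes. They characterize the realizable ERM sample complexity up to universal factors, with no class-dependent constant.

- **A limit for all strategic learners.** Without strategic behavior, improper learning removes the factor $\log(1/\varepsilon)$ [13]. We give a strategic problem in which every learner needs $(k-o(1))\ln(1/\varepsilon)/\varepsilon$ examples, even if it may publish an arbitrary classifier.

### 1.2 Organization

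Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 discuss earlier work and the scope of the results. Section 6 computes the exact coefficient in several examples. Section 7 lists the published results that we use, and Sections 8–12 contain the proofs.

## 2 Preliminaries

**PAC learning and ERM.** Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. For a distribution $D$ on labeled examples, put $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$. We call $D$ *realizable* if $L_D(h_0)=0$ for some $h_0\in\mathcal C$. On a realizable sample, an ERM returns some member of $\mathcal C$ that fits all the labels.

As in [11], $m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)$ is the least $m$ such that, for every realizable $D$, every ERM given at least $m$ examples has error at most $\varepsilon$ with probability at least $1-\delta$. We say that a sample *fails* if some $h\in\mathcal C$ with $L_D(h)>\varepsilon$ is consistent with it. Since ties may be broken arbitrarily, the requirement is exactly that samples fail with probability at most $\delta$.

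We make the usual assumption that the failure event and its double-sample version are measurable [5]. For definable classes and Borel distributions this is automatic, because these events are projections of Borel sets.

**Local growth function.** The growth function $\Pi_{\mathcal C}(n)$ is the largest number of labelings that $\mathcal C$ induces on $n$ points. We use the following refinement.

**Definition 2.1 (Local growth function).** For $h,h_0\in\mathcal C$ and finite $X\subseteq\mathcal X$, call $\{x\in X:h(x)\neq h_0(x)\}$ the *error set* of $h$ on $X$ relative to $h_0$. For real $n,t\ge0$, let $\Pi_{\mathcal C}(n,t)$ be the maximum, over $h_0\in\mathcal C$ and $|X|\le n$, of the number of distinct error sets of size at most $t$.

This is a version of the shallow-cell complexity of computational geometry [8, 9], centered at an arbitrary hypothesis. If $\mathcal C$ has VC dimension $d\ge1$ and $0<\varepsilon\le1$, a shattered set and the Sauer–Shelah–Perles lemma give

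$$
2^d\le \Pi_{\mathcal C}(d/\varepsilon,d)\le (e/\varepsilon)^d. \tag{2}
$$

**Strategic classification.** A neighborhood system $\mathcal N$ assigns a set $N_x\subseteq\mathcal X$ to each $x$. For any $h\colon\mathcal X\to\{0,1\}$, set $h^{\mathcal N}(x)=1$ exactly when $h(y)=1$ for some $y\in N_x$. Write $\mathcal H^{\mathcal N}=\{h^{\mathcal N}:h\in\mathcal H\}$.

**Definability.** A set is *definable in $\mathbb R_{\exp}$* if a first-order formula using real constants, $+,\cdot,\exp,<$ and $=$ describes it. A class $\mathcal H=\{h_a:a\in\mathbb R^k\}$ on $\mathbb R^l$ is *definable with $k$ parameters* if $\{(x,a):h_a(x)=1\}$ is definable. The system $\mathcal N$ is definable if $\{(x,y):y\in N_x\}$ is.

## 3 Main results

### 3.1 Asymptotic bounds

**Main Theorem 1 (Sharp ERM sample complexity of definable strategic classes).** *Let $\mathcal H$ be definable in $\mathbb R_{\exp}$ with $k$ parameters, and let $\mathcal N$ be definable in $\mathbb R_{\exp}$. Suppose that $\mathcal C=\mathcal H^{\mathcal N}$ has at least three members, and let $d$ be its VC dimension. For $0<\varepsilon\le1/8$ and $e^{-1/\varepsilon}\le\delta\le1/100$,*

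$$
m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)=\frac{\ln\Pi_{\mathcal C}(d/\varepsilon,d)+\ln(1/\delta)\pm O_{\mathcal H,\mathcal N}\big(\ln\ln\frac1{\varepsilon\delta}\big)}{\varepsilon}.
$$

*In particular, for each fixed $\delta\le1/100$,*

$$
\limsup_{\varepsilon\to0}\frac{\varepsilon\, m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)}{\ln(1/\varepsilon)}=\kappa:=\limsup_{n\to\infty}\frac{\ln\Pi_{\mathcal C}(n,d)}{\ln n}\le k,
$$

*and the two lower limits are also equal.*

For example, halfspaces in $\mathbb R^l$ with a norm cost have $k=l+1$ and $\kappa=\lfloor l/2\rfloor$. For every $k$ there is a strategic class with growth exponent $k$ and $\kappa=1$. There is also a semialgebraic class with $\kappa=4/3$. Section 6 proves these claims, and shows that the order $\ln\ln(1/\varepsilon)$ of the error term cannot be reduced.

### 3.2 Quantitative bounds

Definability enters Main Theorem 1 only through the bounds $d<\infty$ and $\kappa\le k$. The formula itself holds in general, with explicit constants.

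**Main Theorem 2 (The local growth function characterizes ERM).** *Let $\mathcal C$ be a class with at least three members and VC dimension $d<\infty$. For $0<\varepsilon\le1/8$ and $0<\delta\le1/100$, put*

$$
G=\Pi_{\mathcal C}(d/\varepsilon,d),\qquad \Lambda=\ln(G/\delta),\qquad \lambda=2+\Lambda/d .
$$

*Then*

$$
\Lambda-3d\ln\lambda-19d-2\varepsilon\ln\tfrac1\delta\;\le\;\varepsilon\, m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)\;\le\;\Lambda+2d\ln\lambda+17d. \tag{3}
$$

*Moreover, with universal implied constants,*

$$
m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)=\Theta\!\left(\frac{\log\Pi_{\mathcal C}(d/\varepsilon,d)+\log(1/\delta)}{\varepsilon}\right). \tag{4}
$$

For the upper bound we use a long ghost sample. This requires counting error sets of size much larger than $d$. We reduce that count to radius $d$ by passing to shattered sets and then subsampling.

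For the lower bound, consider first $d$ disjoint groups of $q$ points, and hypotheses that err at one point in each group. Give each point mass slightly above $\varepsilon/d$. About $(d/\varepsilon)\ln q$ examples are needed before all points are seen, and $d\ln q$ is the logarithm of the number of hypotheses.

A general family has no such product structure. We extract from it a tree with controlled branching, and weight each level according to the logarithm of its branching number. Asking for a branch that is entirely unseen would cost too much. We instead make a random branch the *target* and remove its points from the support. A competing branch may then reuse points of the target, and we show that some competitor reuses very little weight.

### 3.3 Beyond ERM

A predictor for $\mathcal H^{\mathcal N}$ need not have the form $g^{\mathcal N}$ for any classifier $g$, so it may be impossible to put into effect. Call a learner *deploying* if it outputs an arbitrary $g\colon\mathcal X\to\{0,1\}$ and is charged $L_D(g^{\mathcal N})$. It may be randomized, and $g$ need not belong to $\mathcal H$ or be definable.

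**Main Theorem 3 (The coefficient $k$ can be unavoidable).** *For every $k\ge1$ there are a semialgebraic class $\mathcal H$ on $\mathbb R^2$ with $k$ parameters and a semialgebraic neighborhood system $\mathcal N$ with the following property. As $\varepsilon\to0$, a deploying learner needs*

$$
\frac{k\ln(1/\varepsilon)-O_k(1)}{\varepsilon}
$$

*examples to achieve error at most $\varepsilon$, with probability at least $1/2$, on all distributions realizable by $\mathcal H^{\mathcal N}$.*

By Main Theorem 1, for fixed $\delta$ every ERM is optimal for this problem up to a factor $1+o(1)$ among all deploying learners.

## 4 Related work

**Strategic classification and definability.** The model goes back to Hardt et al. [15], and its PAC theory was developed in [24, 27]. Bound (1) is derived in [11] from the growth estimate of Johnson and Laskowski [16]. That paper also makes $K_{\mathcal H,\mathcal N}$ explicit for restricted formulas. Since then, Nguyen and Nguyen [22] have sharpened the bounds for quantified semialgebraic formulas, and Binyamini, Carmon and Novikov [4] have proved sharp o-minimality with the unrestricted exponential. Such results bear on the constant $K_{\mathcal H,\mathcal N}$. They leave the coefficient of $\log(1/\varepsilon)$ unchanged.

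**Worst-case bounds for ERM.** Komlós, Pach and Woeginger [17] obtained the upper bound $(1+o(1))\,d\ln(1/\varepsilon)/\varepsilon$, using the long ghost sample that we adopt. Auer and Ortner [3] showed that some classes require this order of examples. These results concern the hardest class of a given VC dimension.

**Class-dependent bounds.** The closest earlier results are those of Hanneke [14] and of Zhivotovskiy and Hanneke [28]. Hanneke showed that ERM incurs a logarithmic factor exactly when the star number is infinite. In that case the coefficient of the logarithm has order $d$ in his upper bound and order $1$ in his lower bound.

Zhivotovskiy and Hanneke bound the error of ERM by a fixed point of the local empirical entropy; see also [7, 18]. Their minimax lower bound requires label noise. Local entropies are controlled by shallow cells through the shallow packing lemma [21], so, apart from constant factors, our upper bound is close to this line of work. Our contributions are the matching realizable lower bound for every class and the exact leading constant on both sides. No minimax argument could give this lower bound, because the optimal improper learner has no logarithmic factor [13].

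**Combinatorial tools.** Lemma 8.1 combines Pajor's lemma [23] with the sampling method of Clarkson and Shor [9]. Lemma 9.2 is a weighted form of the resampling step in the spread lemma [1, 12], and its proof follows the planting argument of Mossel, Niles-Weed, Sun and Zadik [20]. Main Theorem 3 adapts the coupon-collector lower bounds for proper learning [6]. In our construction the neighborhoods force even an unrestricted classifier to make the choice that a proper learner faces.

## 5 Discussion

**Summary of results.** One value of the local growth function determines the realizable sample complexity of ERM. For definable strategic classes this turns (1) into an asymptotic equality. The number of parameters is the largest possible value of the coefficient.

**Limitations.** As in [11], the ERM sample complexity is taken over all tie-breaking rules, and a particular ERM may do better. Our bounds concern the realizable setting. They do not improve the explicit estimates of $d$ in terms of the defining formulas. Evaluating $\Pi_{\mathcal C}(n,d)$ is an extremal problem, and Example 6.3 shows that it includes questions of incidence geometry.

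**Open directions.** We do not know whether the upper limit defining $\kappa$ is a limit for every definable class. It would also be interesting to find the exact coefficient of the best deploying learner for every pair $(\mathcal H,\mathcal N)$.

## 6 Examples

**Example 6.1 (Halfspaces).** Let $\mathcal H$ consist of the halfspaces $\langle a,y\rangle\ge b$ in $\mathbb R^l$. Let $N_x$ be the ball of radius $r(x)\ge0$ around $x$ in a fixed norm, with dual norm $\|\cdot\|_*$. The strategic hypotheses are

$$
\langle a,x\rangle+r(x)\|a\|_*\ge b .
$$

If $r$ is constant, these are again the halfspaces of $\mathbb R^l$. We claim that then $\Pi_{\mathcal C}(n,d)=\Theta_l(n^{\lfloor l/2\rfloor})$.

For the upper bound, fix $x_1,\dots,x_n$ and $h_0$. Each labeling is the sign pattern of an affine function that is nonzero at all the $x_i$. Put $z_i=\pm(x_i,1)$, with the sign given by $h_0(x_i)$. The $z_i$ lie in an open linear halfspace, so positive rescalings place them in one affine hyperplane of $\mathbb R^{l+1}$. Error sets are cut off by open halfspaces of this hyperplane, and Theorem 7.4 applies.

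For the lower bound, take $n$ points on the curve $(t,t^2,\dots,t^l)$ and a halfspace $h_0$ containing none of them. Let $B$ be any set of $\lfloor l/2\rfloor$ of the values $t$. For small $\eta>0$, the halfspace $\prod_{s\in B}(t-s)^2\le\eta$ contains exactly the corresponding points. This proves the claim.

Hence, for fixed $l$ and $\delta$,

$$
m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)=\frac{\lfloor l/2\rfloor\ln(1/\varepsilon)\pm O(\ln\ln(1/\varepsilon))}{\varepsilon}.
$$

For a general $r$, the map $x\mapsto(x,r(x))$ gives $\kappa\le\lfloor(l+1)/2\rfloor$. The lower bound $\lfloor l/2\rfloor$ persists if $r$ is constant on some open set. In particular, the first example of [11], with $l=2$ and $r(x)=\max\{x_2,0\}$, has $k=3$ and $\kappa=1$.

**Example 6.2 (An unbounded improvement over (1)).** Let $x_1$ be a group label that cannot be changed, and $x_2$ a score. Put $N_x=\{x_1\}\times[x_2-1,x_2+1]$. The hypothesis $h_a$ accepts group $i\in\{1,\dots,k-1\}$ when $x_2\ge a_i$, accepts group $k$ when $x_2=a_k$, and rejects all other inputs.

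The strategic class is a product of $k-1$ classes of thresholds and the class of intervals of length $2$. Thus $d=k+1$, and the growth function has order $n^k$.

On the threshold groups, an error set is determined by the signed number of points that each threshold passes. There are $2^{O(k)}$ such integer vectors of $\ell_1$-norm at most $d$. The last group has $O(n)$ labelings, and it has $n$ singleton error sets when its points are far apart. So $n\le\Pi_{\mathcal C}(n,d)\le2^{O(k)}n$ for integers $n\ge1$. By (2) and (4),

$$
m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)=\Theta\!\left(\frac{k+\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).
$$

The product $k\log(1/\varepsilon)$ in (1) has become a sum.

**Example 6.3 (A fractional coefficient).** On $\mathbb R^3$, take $N_x=\{x\}$, and let $h_{s,\alpha,\beta}$ accept exactly the two points $(s,\alpha s+\beta,0)$ and $(\alpha,\beta,1)$. Here $k=3$ and $d=2$. Labelings with two positive points correspond to incidences between points and lines in the plane. The Szemerédi–Trotter theorem [25] and its sharpness give $\Pi_{\mathcal C}(n,2)=\Theta(n^{4/3})$, so $\kappa=4/3$. This family is a known example of fractional VC density [2].

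**Remark 6.4 (The error term is necessary).** Take $k=1$ in Example 6.2 and fix $\delta$, so that $\Lambda=\ln(1/\varepsilon)+O(1)$. Let the score be uniform on a segment of length $2/(\varepsilon+\varepsilon^2)$, with all labels negative. A sample fails if it leaves a gap longer than $2$. The largest gap left by $m$ uniform points in $[0,1]$ exceeds $(\ln m)/m$ with probability tending to $1-1/e$ [19]. Therefore $\varepsilon\, m^{\mathrm{real}}_{\mathrm{ERM}}\ge\Lambda+\ln\ln(1/\varepsilon)-O(1)$.

## 7 Technical Background

**Theorem 7.1 (Pajor [23]).** *A family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.*

**Theorem 7.2 (Wilkie [26]; Johnson and Laskowski [16, Corollary 4.6]).** *If $\mathcal C$ is definable in $\mathbb R_{\exp}$ with $k$ parameters, there is a constant $C$ such that $\Pi_{\mathcal C}(n)\le Cn^k$ for all $n\ge1$.*

**Theorem 7.3 (Classical lower bound [5, 10]).** *There is a universal $c>0$ with the following property. If $\mathcal C$ has at least three members and VC dimension $d$, and if $\varepsilon\le1/8$ and $\delta\le1/100$, then every realizable PAC learner for $\mathcal C$ needs at least $cd/\varepsilon$ examples.*

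**Theorem 7.4 (Clarkson and Shor [9]).** *For fixed $l$ and $t$, a set of $n$ points in $\mathbb R^l$ has $O(n^{\lfloor l/2\rfloor})$ subsets of size at most $t$ that are cut off by open halfspaces.*

Theorem 7.4 is used only in Example 6.1. It needs no general position assumption, since strict separations survive small perturbations.

## 8 Proof of Main Theorem 2: the upper bound

In this section and the next, $\mathcal C,d,\varepsilon,\delta,G,\Lambda,\lambda$ are as in Main Theorem 2. Note that $d\ge1$.

**Lemma 8.1 (Reduction to radius $d$).** *Let $h_0\in\mathcal C$ and $t\ge d$. Let $x_1,\dots,x_M$ be a sequence with $M\le2t/\varepsilon$, possibly with repetitions. Let $\mathcal F$ consist of those sets $\{i:h(x_i)\ne h_0(x_i)\}$, $h\in\mathcal C$, that have size at most $t$. Then $|\mathcal F|\le(21t/d)^d\,G$.*

*Proof.* Let $\mathcal S$ be the family of sets shattered by $\mathcal F$. Theorem 7.1 gives $|\mathcal F|\le|\mathcal S|$. Each $B\in\mathcal S$ has at most $d$ elements and is contained in some $A_B\in\mathcal F$.

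Form $R\subseteq[M]$ by keeping each index independently with probability $p=d/(8t)\le1/8$. Then

$$
\Pr[R\cap A_B=B]\ge p^d(1-p)^t\ge p^de^{-d/4}.
$$

The size of $R\setminus A_B$ is independent of this event, and its mean is at most $pM\le d/(4\varepsilon)$. With probability at least $1/2$ it is at most $d/(2\varepsilon)$. Since $d+d/(2\varepsilon)\le d/\varepsilon$, we get

$$
\Pr\big[R\cap A_B=B\text{ and }|R|\le d/\varepsilon\big]\ge\tfrac12p^de^{-d/4}.
$$

For any fixed $R$, this event holds for at most $G$ sets $B$. Indeed, distinct such sets give distinct error sets of size at most $d$ on $\{x_i:i\in R\}$. Taking expectations yields

$$
|\mathcal S|\le2\,(8e^{1/4}t/d)^d\,G\le(21t/d)^d\,G. \qquad\blacksquare
$$

**Proposition 8.2.** *Let $D$ be realizable, and suppose $L:=\varepsilon m\ge8d$. A sample of size $m$ fails with probability at most $G\,(83L/d)^{2d}e^{-L}$.*

*Proof.* Let $h_0$ have error zero. Put

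$$
s=\lceil L/d\rceil,\qquad M=(s+1)m,\qquad j_0=sL-\sqrt{2sL}.
$$

Since $s\ge8$ and $sL\ge64$, we have $j_0\ge0.8\,sL$. In particular, $j_0\ge d$ and $M\le2j_0/\varepsilon$.

Extend the sample by $sm$ independent examples. Let $E$ be the event that some hypothesis makes no error on the first $m$ examples and at least $j_0$ errors on the rest. For a fixed hypothesis of error above $\varepsilon$, the number of errors on the new examples dominates a $\mathrm{Bin}(sm,\varepsilon)$ variable. By Chebyshev's inequality it is at least $j_0$ with probability at least $1/2$. Hence the failure probability is at most $2\Pr[E]$.

Fix the $M$ examples and permute them uniformly at random. A given set of $j$ indices avoids the first $m$ positions with probability at most $(s/(s+1))^j\le e^{-j/(s+1)}$. Write $L'=j_0/(s+1)$, and group the error sets by size into the ranges $[2^rj_0,2^{r+1}j_0)$. Lemma 8.1 gives

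$$
\Pr[E]\le G\sum_{r\ge0}\left(\frac{42\cdot2^rj_0}{d}\right)^d e^{-2^rL'}.
$$

Now $L'\ge L-L/s-\sqrt{2L/s}\ge L-3d\ge5d$, so each term is at most half the preceding one. Also $j_0/d\le sL/d\le2(L/d)^2$. The failure probability is therefore at most

$$
4G\,\big(84(L/d)^2\big)^d\,e^{3d-L}\le G\,(83L/d)^{2d}e^{-L}. \qquad\blacksquare
$$

The bound in Proposition 8.2 is at most $\delta$ when $x=L/d$ satisfies $x-2\ln(83x)\ge\Lambda/d$. By Lemma 12.2, this holds for every $m$ with $\varepsilon m\ge\Lambda+2d\ln\lambda+16d$. Rounding up to an integer proves the upper bound in (3).

## 9 Proof of Main Theorem 2: the lower bound

For disjoint sets $V_1,\dots,V_j$, we identify a tuple $A=(A_1,\dots,A_j)\in V_1\times\dots\times V_j$ with the set of its entries. A nonempty family $\mathcal T$ of tuples is *$(b_1,\dots,b_j)$-branching* if, for each $i$, every prefix of length $i-1$ occurring in $\mathcal T$ extends to at least $b_i$ prefixes of length $i$ occurring in $\mathcal T$.

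### 9.1 From nearby labelings to tuples

**Lemma 9.1.** *There are a hypothesis $h_0\in\mathcal C$, an integer $0\le j\le d$, disjoint sets $V_1,\dots,V_j\subseteq\mathcal X$ of size at most $1/(2\varepsilon)$, a point $x_0$ outside them, and a family $\mathcal T_0\subseteq V_1\times\dots\times V_j$ such that:*

1. *$e^{-6d}G\le|\mathcal T_0|\le G$;*
2. *each $A\in\mathcal T_0$ is the error set on $\bigcup_iV_i$, relative to $h_0$, of some $h_A\in\mathcal C$;*
3. *all the $h_A$ agree at $x_0$.*

*Proof.* Choose $h_0$ and $X$ attaining $G$, and fix any $x_0\in X$. Classify the $G$ error sets by whether they contain $x_0$ and by the number $j$ of their other elements. One class has at least $G/(2d+2)\ge e^{-2d}G$ members. Keep this class and delete $x_0$ from its members. If $j=0$, we are done.

Otherwise, pad $X\setminus\{x_0\}$ with dummy elements to size $n=\lfloor d/\varepsilon\rfloor$. Let $q=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$, and note that $jq\le n$. Choose disjoint $q$-element subsets $V_1,\dots,V_j$ uniformly at random. A fixed $j$-element set has one element in each $V_i$ with probability

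$$
\frac{q^j}{\binom nj}\ge\Big(\frac{qj}{en}\Big)^j\ge\Big(\frac{j}{4ed}\Big)^j\ge e^{-4d}.
$$

The last step uses $(c/j)^j\le e^{c/e}$ for $c>0$. For some choice of the $V_i$, at least this fraction of our sets become tuples. Let $\mathcal T_0$ be the family of these tuples, and discard the dummy elements, which occur in none of them. $\blacksquare$

### 9.2 Planting the target

**Lemma 9.2.** *Let $j\le d$, and let $\mathcal T\subseteq V_1\times\dots\times V_j$ be $(b_1,\dots,b_j)$-branching. Put*

$$
v_i=\max\Big\{0,\ln\frac{b_i}{16\lambda}\Big\},\qquad u=\sum_iv_i-d .
$$

*Suppose $u>0$, and let $\omega_i=v_i/(u+d)$, so that $\sum_i\omega_i=1$. Let $W$ contain each point of each $V_i$ independently with probability $p_i=e^{-u\omega_i}$. Then there is a fixed $A\in\mathcal T$ for which, with probability at least $1/2$, some $A'\in\mathcal T$ satisfies*

$$
A'\subseteq A\cup W\qquad\text{and}\qquad\sum_{i:\,A'_i=A_i}\omega_i<\frac1\lambda . \tag{5}
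$$

*Proof.* Generate a member of $\mathcal T$ one entry at a time, always choosing uniformly among the available extensions. Let $\nu$ be its law. Given any prefix, the $i$-th entry takes each value with probability at most $1/b_i$. Hence, for every tuple $A$ and every $I\subseteq[j]$,

$$
\nu\{A':A'_i=A_i\text{ for all }i\in I\}\le\prod_{i\in I}b_i^{-1}. \tag{6}
$$

Draw $A\sim\nu$ independently of $W$, and put $T=A\cup W$ and $p=\prod_ip_i$. For a set $S$, define

$$
Z(S)=p^{-1}\,\nu\{A':A'\subseteq S\}.
$$

*Step 1: $T$ contains many tuples.* Given $A$, the set $T$ has the law of $W$ conditioned on $A\subseteq W$, an event of probability $p$. Averaging over $A$ gives $\Pr[T=S]=Z(S)\Pr[W=S]$. Therefore

$$
\Pr[Z(T)\le1/4]\le1/4 . \tag{7}
$$

*Step 2: few of them overlap heavily with $A$.* Call $A'$ *heavy* if it violates the second condition in (5). Let

$$
Z'=p^{-1}\,\nu\{A':A'\subseteq T\text{ and }A'\text{ is heavy}\}.
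$$

Put $J=\{i:v_i>0\}$. For $i\notin J$ we have $\omega_i=0$ and $p_i=1$. For $i\in J$ we have $b_ip_i=16\lambda e^{d\omega_i}$.

Fix $A$ and $A'$, and let $I=\{i\in J:A'_i=A_i\}$. Then $p^{-1}\Pr_W[A'\subseteq T]=\prod_{i\in I}p_i^{-1}$. Write $\omega(I)=\sum_{i\in I}\omega_i$. Grouping the heavy tuples by $I$ and using (6), we obtain

$$
\begin{aligned}
\mathbb E[Z'\mid A]
&\le\sum_{I\subseteq J:\ \omega(I)\ge1/\lambda}(16\lambda)^{-|I|}e^{-d\,\omega(I)}\\
&\le e^{-d/\lambda}\left(\Big(1+\frac1{16\lambda}\Big)^d-1\right)
\le e^{-d/\lambda}\big(e^{d/(16\lambda)}-1\big)\le\frac1{16}.
\end{aligned}
$$

The second inequality uses that each $I$ in the sum is nonempty. The last uses the convexity bound $e^{x/16}-1\le(e^x-1)/16$. By Markov's inequality, $\Pr[Z'\ge1/4]\le1/4$.

Together with (7), this gives $Z(T)>Z'$ with probability at least $1/2$. In that event some $A'$ satisfies (5). By averaging, the same probability bound holds for some fixed $A$. $\blacksquare$

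### 9.3 The hard distribution

Take $\mathcal T_0$ from Lemma 9.1, and use Lemma 12.1 to pass to a $(b_1,\dots,b_j)$-branching subfamily $\mathcal T$. Since $2+(\log_2G)/d\le2\lambda$,

$$
\ln G-2d\ln\lambda-9d\le\sum_i\ln b_i\le\ln G .
$$

Define $u$ as in Lemma 9.2, and write $u_+=\max\{u,0\}$. Then

$$
\ln G-3d\ln\lambda-13d\le u_+\le\ln G. \tag{8}
$$

Set

$$
\varepsilon'=\frac{\varepsilon}{1-1/\lambda}\in(\varepsilon,2\varepsilon],\qquad \mu=\frac{u_+}{\varepsilon'},\qquad m_1=\big\lceil\max\{0,\mu-2\sqrt\mu\}\big\rceil .
$$

**Claim.** *There is a finitely supported realizable distribution such that, with probability at least $1/4$, a sample of size $m_1$ is consistent with a hypothesis whose error lies in $(\varepsilon,\varepsilon']$.*

*Proof.* Suppose first that $u\le0$, so that $m_1=0$. Among three distinct hypotheses, two agree at $x_0$, and these two differ at another point. Give that point mass $\varepsilon'$, give the remaining mass to $x_0$, and label by one of the two hypotheses. The other has error $\varepsilon'$.

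Now suppose that $u>0$, and take $A$ from Lemma 9.2. Give each point of $V_i\setminus\{A_i\}$ mass $\varepsilon'\omega_i$. These masses sum to at most $\varepsilon'/(2\varepsilon)\le1$. Put the remaining mass on $x_0$, and label by $h_A$.

For $A'\in\mathcal T$, the hypothesis $h_{A'}$ errs exactly at those points of the support that lie in $A'\setminus A$. Its error is

$$
\varepsilon'\Big(1-\sum_{i:\,A'_i=A_i}\omega_i\Big).
$$

This lies in $(\varepsilon,\varepsilon']$ whenever the second condition in (5) holds.

Take an infinite i.i.d. sequence of examples and an independent Poisson variable $Q$ of mean $\mu$. Each point of $V_i\setminus\{A_i\}$ is absent from the first $Q$ examples with probability $e^{-\mu\varepsilon'\omega_i}=p_i$, and these events are independent. The set of absent points thus has the law of $W\setminus A$. By Lemma 9.2, with probability at least $1/2$ some $h_{A'}$ of error in $(\varepsilon,\varepsilon']$ is consistent with the first $Q$ examples.

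By Chebyshev's inequality, $Q\ge m_1$ with probability at least $3/4$. Both events occur with probability at least $1/4$. $\blacksquare$

Let $\ell=\ln(1/(8\delta))>0$, and draw $m_2=\lfloor(1-\varepsilon')\ell/\varepsilon'\rfloor$ further examples. A hypothesis supplied by the Claim stays consistent with conditional probability at least

$$
(1-\varepsilon')^{m_2}\ge\exp\Big(-\frac{m_2\varepsilon'}{1-\varepsilon'}\Big)\ge8\delta .
$$

A sample of size $m_1+m_2$ therefore fails with probability at least $2\delta$, and so $m^{\mathrm{real}}_{\mathrm{ERM}}\ge m_1+m_2+1$. Since $\varepsilon/\varepsilon'=1-1/\lambda$,

$$
\varepsilon\, m^{\mathrm{real}}_{\mathrm{ERM}}\ge\Big(1-\frac1\lambda\Big)\big(u_++(1-2\varepsilon)\ell\big)-2\sqrt{\varepsilon u_+}.
$$

We have $(u_++\ell)/\lambda\le\Lambda/\lambda\le d$. By (2) and (8), we also have $\varepsilon u_+\le d\,\varepsilon\ln(e/\varepsilon)\le d$. Thus

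$$
\varepsilon\, m^{\mathrm{real}}_{\mathrm{ERM}}\ge u_++\ln\tfrac1\delta-2\varepsilon\ln\tfrac1\delta-\ln8-3d .
$$

Substituting (8) proves the lower bound in (3).

### 9.4 Proof of (4)

By (2), $\Lambda\ge d\ln2$, so the right side of (3) is $O(\Lambda)$.

For the other direction, note that $2\varepsilon\ln(1/\delta)\le\Lambda/4$. Hence there is a universal $C_0$ such that the left side of (3) is at least $\Lambda/2$ whenever $\Lambda\ge C_0d$. If $\Lambda<C_0d$, Theorem 7.3 gives $\varepsilon\, m^{\mathrm{real}}_{\mathrm{ERM}}\ge cd\ge c\Lambda/C_0$. This completes the proof of Main Theorem 2. $\blacksquare$

## 10 Proof of Main Theorem 1

As observed in [11], the formula $\exists y\,(y\in N_x\wedge h_a(y)=1)$ defines $\mathcal C=\mathcal H^{\mathcal N}$ with the same $k$ parameters. By Theorem 7.2, $d$ is finite and $\Pi_{\mathcal C}(n,d)\le Cn^k$ for $n\ge1$. This gives $\kappa\le k$ and

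$$
\Lambda\le k\ln(1/\varepsilon)+\ln(1/\delta)+\ln C+k\ln d. \tag{9}
$$

Consequently $d\ln\lambda+d=O_{\mathcal H,\mathcal N}(\ln\ln(1/(\varepsilon\delta)))$. The assumption on $\delta$ gives $2\varepsilon\ln(1/\delta)\le2$. The first assertion now follows from (3).

For the limits, fix $\delta$, put $n=d/\varepsilon$, and divide by $\ln(1/\varepsilon)=\ln n-\ln d$. $\blacksquare$

Note that (4) and (9) recover (1).

## 11 Proof of Main Theorem 3

**The class.** For $x=(x_1,x_2)$, let

$$
I(x)=[x_1-|x_2|,\;x_1+|x_2|],\qquad N_x=I(x)\times\mathbb R .
$$

Let $h_a$ accept $\{a_1,\dots,a_k\}\times\mathbb R$. Every compact interval is $I(x)$ for some $x$, so we describe examples by intervals. For an arbitrary classifier $g$, let $P_g$ be the projection of its positive region to the first coordinate. Then $g^{\mathcal N}$ accepts an interval exactly when that interval meets $P_g$.

**The distributions.** Assume $\varepsilon\le1/(8k)$, and put $q=\lfloor1/(4\varepsilon)\rfloor$ and $w=\varepsilon(1+\varepsilon)/k$. Divide each $I_i=[2i,2i+1]$, for $1\le i\le k$, into $q$ closed intervals $I_{i,1},\dots,I_{i,q}$ of equal length.

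For $s\in[q]^k$, define $D_s$ as follows. Each $I_{i,r}$ with $r\ne s_i$ has mass $w$ and a negative label. These masses sum to at most $1/2$. The remaining mass is shared equally by $I_1,\dots,I_k$, which have positive labels, so each of them has mass greater than $\varepsilon$. Taking $a_i$ to be the midpoint of $I_{i,s_i}$ shows that $D_s$ is realizable.

**A successful learner guesses a coordinate of $s$.** Suppose $L_{D_s}(g^{\mathcal N})\le\varepsilon$. Then $P_g$ meets every $I_i$. Let $\hat s_i$ be the least $r$ such that $P_g$ meets $I_{i,r}$. If $\hat s_i\ne s_i$ for all $i$, the error is at least $kw>\varepsilon$. Hence $\hat s_i=s_i$ for some $i$.

**Guessing is unlikely.** Choose $s$ uniformly, and draw $m$ examples from $D_s$. All values of $s$ compatible with the sample give it the same likelihood. Given the sample, $s_i$ is therefore uniform among the indices of the unseen subintervals of $I_i$.

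The number of these indices is $1+Y_i$, where $Y_i$ counts the unseen subintervals of positive mass. The variable $Y_i$ has mean $\rho=(q-1)(1-w)^m$. It is a sum of pairwise negatively correlated indicators, so its variance is at most $\rho$. By Chebyshev's inequality,

$$
\mathbb E\frac1{1+Y_i}\le\frac2\rho+\Pr\Big[Y_i<\frac\rho2\Big]\le\frac6\rho .
$$

The learner thus succeeds with probability at most $6k/\rho$. Success with probability $1/2$ requires $\rho\le12k$. For small $\varepsilon$, this means

$$
m\ge\frac{1-w}{w}\ln\frac{q-1}{12k}=\frac{k\ln(1/\varepsilon)-O_k(1)}{\varepsilon}. \qquad\blacksquare
$$

## 12 Technical lemmas

**Lemma 12.1 (Branching subfamilies).** *Let $j\le d$, and let $\mathcal T_0\subseteq V_1\times\dots\times V_j$ satisfy $1\le|\mathcal T_0|\le G$. Then $\mathcal T_0$ has a $(b_1,\dots,b_j)$-branching subfamily with*

$$
|\mathcal T_0|\,2^{-d}\Big(2+\frac{\log_2G}{d}\Big)^{-2d}\le\prod_ib_i\le G .
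$$

*Proof.* Process the levels in the order $i=j,j-1,\dots,1$. At level $i$, say that a prefix of length $i-1$ has *type* $r$ if its number of one-step extensions in the current family lies in $[2^r,2^{r+1})$. Since $\sum_{r\ge0}\frac1{(r+1)(r+2)}=1$, some type $r_i$ accounts for at least a fraction $(r_i+2)^{-2}$ of the current tuples. Keep only those tuples. This deletes whole subtrees, so surviving prefixes at the levels already processed keep their types.

The final family $\mathcal T$ is branching with $b_i=2^{r_i}$, and

$$
|\mathcal T_0|\prod_i(r_i+2)^{-2}\le|\mathcal T|\le2^j\prod_ib_i,\qquad\prod_ib_i\le|\mathcal T|\le G .
$$

In particular, $\sum_ir_i\le\log_2G$. Pad $(r_i)$ with zeros to length $d$. The AM–GM inequality then gives $\prod_i(r_i+2)\le(2+(\log_2G)/d)^d$. $\blacksquare$

**Lemma 12.2.** *If $y\ge0$ and $x\ge y+2\ln(2+y)+16$, then $x-2\ln(83x)\ge y$.*

*Proof.* The function $x-2\ln(83x)$ increases for $x\ge2$, so it suffices to take $x=y+2\ln(2+y)+16$. Then $x\le9(2+y)$, and

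$$
2\ln(83x)\le2\ln(2+y)+2\ln747\le2\ln(2+y)+16=x-y. \qquad\blacksquare
$$
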